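\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{fact}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}

\title{Optimal Automatic Adjoint Differentiation for least-squares functions of expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the gradient of $G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2$ can be obtained from Monte-Carlo paths by Automatic Adjoint Differentiation. Brito, Goloubentsev and Goncharov bounded the variance of their running-mean algorithm on $N$ paths by $O(N^{-2/3})$. We compute this variance exactly and give an unbiased algorithm of the same cost whose variance has the least possible leading term $\sigma^2/N$. A variant comes arbitrarily close to the least possible product of cost and variance, for every distribution with finite second moments. When $c$ tapes fit in memory we also find the second term of the minimax error, which is $2\kappa\log(N/c)/N^2$ for an explicit $\kappa$. This last lower bound covers adaptive, nonlinear and biased algorithms.
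\end{abstract}

\tableofcontents

\section{Introduction}

Automatic Adjoint Differentiation (AAD) is a standard way to obtain sensitivities from a Monte-Carlo simulation; see \cite{CG} for a survey. A forward algorithm $F$ takes parameters $x$ and a random path $w$, returns $y(w)\in\mathbb R^m$, and records its intermediate values on a \emph{tape}. Given the tape and a multiplier $\lambda\in\mathbb R^m$, a reverse algorithm $R$ returns $\ip{\lambda}{\partial y(w)/\partial x_k}$ for all $k$ at once.

Fitting a model to target values $C_i$ calls for the gradient of
\[
G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2 .
\]
The right multiplier is $Ey-C$, and its best estimate becomes available only after the last path. Goloubentsev and Lakshtanov \cite{GL} therefore run $F$ twice on each path. Brito, Goloubentsev and Goncharov \cite{BGG} remove the extra pass by forming the multiplier from the preceding path (their Algorithm 2) or from the mean of all preceding paths (their Algorithm 3). Both estimators are unbiased. On $N$ paths the first has variance $O(1/N)$, with a constant that can be large. For the second, which is the one they favour, they obtain $O(N^{-2/3})$ and leave open both the rate $1/N$ and the construction of confidence intervals.

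We settle these two points and then find the best that any algorithm can do. We assume only that $y$ and its first derivatives have finite second moments and that differentiation commutes with $E$. With $\sigma^2$ and $\kappa$ as in \eqref{constants}, the main results are the following.
\begin{enumerate}
\item A change of one line in Algorithm 3 gives an unbiased estimator of variance
\[
\frac{\sigma^2}{N}+\frac{2\kappa\log N+O(1)}{N^2}.
\]
No unbiased algorithm has variance below $\sigma^2/N$. At an exact fit Algorithm 3 has asymptotically twice that.
\item Calling $R$ on a random subset of the paths attains, within any factor $1+\varepsilon$, the least possible product of cost and variance. A single algorithm does so for all distributions.
\item With $c$ tapes, $\log N$ is replaced by $\log(N/c)$. The resulting second term, including the constant $2$, is minimax optimal among all algorithms, biased or not, that call each of $F$ and $R$ at most $N$ times.
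\end{enumerate}

The benchmark $\sigma^2/N$ comes from the U-statistic of Halmos and Hoeffding \cite{Hal,Hoe}, which has recently been used for losses of this form in \cite{SDT,WJ}. Its direct evaluation by AAD needs two passes or $N$ tapes. It is known that incomplete U-statistics can have the same leading term \cite{Blom,KZ}. In our setting a moving window of $\sqrt N$ paths does this, with a remainder $O(N^{-3/2})$. Running averages also serve as multipliers in compositional optimization \cite{WFL,YMYH}, and the weights of Algorithm 3 are analysed for a symmetric kernel in \cite{CR}.

We borrow three ideas. Spreading each correction evenly over the remaining steps is used in dynamic pricing \cite{Jas}. The weighting in result 2 and the form of its optimum come from two-phase sampling \cite{RRZ,GYR}; what is new there is that the optimum can be reached without bias, with one tape and at most one call of $R$ per path. The lower bounds start from the information inequalities of Wolfowitz \cite{Wol} and van Trees \cite{GiL}; see \cite{GGHS} for an earlier logarithmic bound based on the latter.

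Section \ref{sec:alg} presents the algorithms and their variances, and Section \ref{sec:opt} states their optimality. Section \ref{sec:cal} specializes the results to calibration. All proofs are in Appendix \ref{app}.

\section{Computing the gradient of $G$}\label{sec:alg}

Let $w_1,\dots,w_N$ be independent identically distributed paths, with $N\ge2$. Put $n=N-1$ and $H_n=\sum_{t=1}^n1/t$. Fix a coordinate $x_k$ and write
\[
Y_j=y(w_j)-C,\qquad D_j=\frac{\partial y(w_j)}{\partial x_k},\qquad \mu=EY,\qquad d=ED .
\]
A symbol without a path index refers to a generic path. The quantity to be estimated is $g=\partial G/\partial x_k=\ip{\mu}{d}$. Define
\begin{equation}\label{constants}
\begin{gathered}
a=\ip{\mu}{D-d},\qquad b=\ip{Y-\mu}{d},\qquad \sigma^2=\Var(a+b),\\
\xi_{jl}=\ip{Y_l-\mu}{D_j-d},\qquad \kappa=E\xi_{12}^2=\tr(\Sigma_Y\Sigma_D),\qquad \rho=E(\xi_{12}\xi_{21}),
\end{gathered}
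\end{equation}
where $\Sigma_Y$ and $\Sigma_D$ are the covariance matrices. By Cauchy--Schwarz, $|\rho|\le\kappa$. We follow \cite{BGG} in charging only for calls of $F$ and $R$, and we continue the numbering of algorithms used there.

\subsection{Known approaches}

Let $\bar Y_t=(Y_1+\dots+Y_t)/t$. The one-pass estimators of \cite{BGG} and the U-statistic are
\[
\Est_2=\frac1n\sum_{t=1}^n\ip{Y_t}{D_{t+1}},\qquad
\Est_3=\frac1n\sum_{t=1}^n\ip{\bar Y_t}{D_{t+1}},\qquad
U=\frac1{Nn}\sum_{j\ne l}\ip{Y_l}{D_j}.
\]
Their variances are computed in Appendix \ref{pf1}. The formula for $U$ is classical.

\begin{fact}\label{p1}
The three estimators have mean $g$, and
\begin{gather*}
\Var\Est_2=\frac{\sigma^2+\kappa}{n}-\frac{2\Cov(a,b)}{n^2},\qquad
\Var U=\frac{\sigma^2}{N}+\frac{\kappa+\rho}{Nn},\\
\Var\Est_3=\frac{\sigma^2+\Var b}{n}+\frac{H_n}{n^2}\bigl(\kappa-\Var b-2\Cov(a,b)\bigr).
\end{gather*}
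\end{fact}

So the exponent $2/3$ in \cite[Proposition 3]{BGG} can be replaced\footnote{The variance bound there is printed with $\Est_2$, but its proof and its use concern $\Est_3$.} by $1$. However, both one-pass estimators miss the constant $\sigma^2$. The multipliers of $\Est_2$ are too noisy, and those of $\Est_3$ give the early paths too much weight.

\subsection{Balanced approach}

Every path gets the same weight if the multipliers add up to $n\bar Y_n$. After $t$ paths the forecast of this total is $n\bar Y_t$. We divide each revision of the forecast equally among the calls of $R$ still to be made:
\begin{equation}\label{rec}
\lambda_t=\lambda_{t-1}+\frac{n}{n-t+1}\,(\bar Y_t-\bar Y_{t-1}),\qquad t=1,\dots,n,\qquad \lambda_0=\bar Y_0=0 .
\end{equation}
The resulting estimator is
\[
\Est_4=\frac1n\sum_{t=1}^n\ip{\lambda_t}{D_{t+1}} .
\]

\begin{alg}\label{a4}
\leavevmode
\begin{enumerate}
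\item Run $F$ on $w_1$ and discard the tape.
\item For $t=1,\dots,n$, compute $\lambda_t$ from \eqref{rec}, run $F$ on $w_{t+1}$, run $R$ with multiplier $\lambda_t$, and discard the tape.
\item Return the mean of the $n$ outputs of $R$.
\end{enumerate}
The cost is $N\Cost(F)+n\Cost(R)$, the same as for Algorithms 2 and 3.
\end{alg}

The multipliers do not depend on $k$, so one run gives the whole gradient. Updating them takes $O(m)$ memory and $O(m)$ operations per path. Appendix \ref{pf2} establishes the following.

\begin{fact}\label{p2}
For every $N\ge2$ we have $E\Est_4=g$ and
\[
\Var\Est_4=\frac{\sigma^2}{n}-\frac{2\Cov(a,b)}{n^2}+\frac{2\kappa H_n}{Nn}.
\]
\end{fact}

Error bars need some care because the summands are dependent. For $\Est_3$ and $\Est_4$ their sample variance tends\footnote{The summands differ from $\ip{\mu}{D_{t+1}}$ by terms whose average second moment is $O(\log N/N)$.} to $\Var a$, which ignores $b$ altogether. A few independent runs give valid intervals, as we show in Appendix \ref{pf3}.

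\begin{fact}\label{p3}
As $N\to\infty$, $\sqrt N(\Est_4-g)$ converges in law to $\cN(0,\sigma^2)$. Let $T_1,\dots,T_K$ be independent copies of $\Est_4$ with average $\bar T$, and put $\hat\sigma^2=\frac{N}{K-1}\sum_i(T_i-\bar T)^2$.
\begin{enumerate}
\item[(a)] If $K\ge2$ is fixed and $\sigma>0$, then $\sqrt{KN}(\bar T-g)/\hat\sigma$ converges to Student's law with $K-1$ degrees of freedom.
\item[(b)] If $K,N\to\infty$, then $\hat\sigma^2\to\sigma^2$ in probability.
\end{enumerate}
The same holds for $\Est_3$ with $\sigma^2+\Var b$ in place of $\sigma^2$.
\end{fact}

\subsection{Skipping reverse calls}

Once $Y_j$ is known, the output of $R$ may be so predictable that the call is not worth its cost. Let $p:\mathbb R^m\to(0,1]$ be bounded away from zero and let $f:\mathbb R^m\to\mathbb R$ be bounded. We think of $f(Y)$ as a prediction of $X=\ip{\mu}{D}$.

\begin{alg}\label{a5}
\leavevmode
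\begin{enumerate}
\item Proceed as in Algorithm \ref{a4}, but call $R$ on $w_{t+1}$ only with probability $p(Y_{t+1})$, using independent coins. Let $\iota_t$ be the indicator of this call.
\item Return
\[
\Est_5=\frac1n\sum_{t=1}^n\left(f(Y_{t+1})+\frac{\iota_t}{p(Y_{t+1})}\bigl(\ip{\lambda_t}{D_{t+1}}-f(Y_{t+1})\bigr)\right).
\]
\end{enumerate}
The expected cost is $N\Cost(F)+n\Cost(R)\,Ep(Y)$.
\end{alg}

The next formula is derived in Appendix \ref{pf4}.

\begin{fact}\label{p4}
Put $\zeta=1/p(Y)-1$. Then $E\Est_5=g$ and
\[
\Var\Est_5=\Var\Est_4+\frac1nE\bigl[\zeta\,(X-f(Y))^2\bigr]+\frac{2H_n}{Nn}E\bigl[\zeta\,D^\top\Sigma_YD\bigr].
\]
\end{fact}

\subsection{Parallelizing the computation}

A vectorized AAD tool handles $c$ paths at a time and so holds $c$ tapes \cite{GL}. This extra memory can be used to lower the variance. Let $N=cK$ with $c\ge2$, and split the paths into $K$ batches of size $c$.

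\begin{alg}\label{a6}
Carry out Steps 1 and 2 for $t=1,\dots,K$.
\begin{enumerate}
\item Run $F$ on batch $t$ and let $Y^{(t)}$ be the mean of its $Y_j$. Let $\Lambda_t$ be given by \eqref{rec} with $K$ in place of $n$ and $Y^{(1)},\dots,Y^{(t)}$ in place of $Y_1,\dots,Y_t$.
\item Run $R$ on each path $j$ of the batch with multiplier
\[
\Lambda_t-\frac{K}{t(K-t+1)}\cdot\frac{Y_j-Y^{(t)}}{c-1},
\]
and discard the $c$ tapes.
\item Return the mean $\Est_6$ of the $N$ outputs of $R$.
\end{enumerate}
The cost is $K$ vectorized calls of each of $F$ and $R$.
\end{alg}

For $c=N$ this is $U$. The general case is treated in Appendix \ref{pf5}.

\begin{fact}\label{p5}
We have $E\Est_6=g$ and
\[
\Var\Est_6\le\frac{\sigma^2}{N}+\frac{\kappa}{N^2}\Bigl(2\log\frac Nc+22\Bigr).
\]
\end{fact}

\section{Optimality}\label{sec:opt}

A \emph{procedure} performs a bounded number of operations of three kinds. It may call $F$ on a new path or on one used before, which returns $y$ and opens a tape. It may call $R$ on an open tape with any multiplier. It may close a tape. Each choice, and the final estimate $T$, is an arbitrary measurable function of the answers so far and a random seed.

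All calls are made at the given $x$, and the paths are seen only through $F$ and $R$. The procedure may remember all the answers. We call it \emph{unbiased} if $ET=g$ for every law of $(y,\partial y/\partial x)$ with finite second moments.

\subsection{Cost and variance}

Let $v(Y)=\Var(X\mid Y)$ and
\[
V_*=\inf_{p}\ \bigl(\Cost(F)+\Cost(R)\,Ep(Y)\bigr)\left(\sigma^2+E\Bigl[\Bigl(\frac1{p(Y)}-1\Bigr)v(Y)\Bigr]\right),
\]
where $p$ ranges over measurable functions with values in $(0,1]$. In Appendix \ref{pf6} we show that $V_*$ is the optimal product of cost and variance.

\begin{fact}\label{p6}
\leavevmode
\begin{enumerate}
\item[(a)] For every law, every unbiased procedure satisfies $E\Cost(T)\cdot\Var T\ge V_*$. If it uses at most $N$ paths, then also $\Var T\ge\sigma^2/N$.
\item[(b)] For each $\varepsilon>0$ there are unbiased procedures $T_\cB$, indexed by a budget $\cB$ and using one tape, such that for every law, as $\cB\to\infty$,
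\[
E\Cost(T_\cB)\sim\cB\qquad\text{and}\qquad\limsup\ \cB\Var T_\cB\le(1+\varepsilon)V_* .
\]
\end{enumerate}
\end{fact}

The procedure in (b) is Algorithm \ref{a5}, with $p$ and $f$ chosen from a short pilot run.

\subsection{The number of tapes}

Let $\mathcal A(N,c)$ be the class of procedures, biased or not, that call each of $F$ and $R$ at most $N$ times and never have more than $c$ open tapes. Algorithm \ref{a4} belongs to $\mathcal A(N,1)$ and Algorithm \ref{a6} to $\mathcal A(N,c)$. We measure the second term of the error by
\[
\Exc(T)=N^2\Bigl(E(T-g)^2-\frac{\sigma^2}{N}\Bigr).
\]
The hard examples are Gaussian. Fix $\mu_0\in\mathbb R^m$ and an $m\times r$ matrix $A$. Take a scalar parameter $x$, evaluated at $0$, and let
\begin{equation}\label{gauss}
y=C+Y+xD,\qquad Y=\mu_0+AZ,\qquad Z\sim\cN(\theta,I_r),\qquad D\sim\cN(d,I_m),
\end{equation}
with $Z$ and $D$ independent and $(\theta,d)$ unknown. Here $\mu=\mu_0+A\theta$, $\sigma^2=|\mu|^2+|A^\top d|^2$ and $\kappa=\tr AA^\top$. The following is proved in Appendix \ref{pf7}.

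\begin{fact}\label{p7}
Let $m\ge2$ and $1\le c\le N$.
\begin{enumerate}
\item[(a)] For every $T\in\mathcal A(N,c)$, the supremum of $\Exc(T)$ over the laws with $\kappa=1$ is at least $2\log(N/c)-6$.
\item[(b)] In \eqref{gauss} let $\mu_0\ne0$ and $\kappa_\perp=\kappa-|A^\top\mu_0|^2/|\mu_0|^2$. For every $d_0$ and every neighbourhood $\mathcal U$ of $(0,d_0)$,
\[
\liminf_{N/c\to\infty}\ \inf_{T\in\mathcal A(N,c)}\ \sup_{(\theta,d)\in\mathcal U}\ \frac{\Exc(T)}{\log(N/c)}\ \ge\ 2\kappa_\perp .
\]
\end{enumerate}
\end{fact}

Together with Proposition \ref{p5}, part (a) gives
\[
2\log\frac Nc-6\ \le\ \inf_{T\in\mathcal A(N,c)}\ \sup_{\kappa=1}\ \Exc(T)\ \le\ 2\log\frac Nc+22
\]
whenever $c\ge2$ divides $N$. Part (b) shows that the same constant is already forced on an arbitrarily small fixed family. Indeed, if $A\neq0$, $A^\top\mu_0=0$ and $\mathcal U$ is bounded, then Propositions \ref{p2}, \ref{p5} and \ref{p7} show that the minimax value of $\Exc$ on $\mathcal U$ is $(2+o(1))\kappa\log(N/c)$ for $c$ dividing $N$, including $c=1$. Unlike Proposition \ref{p6}, this is a minimax statement. We do not claim that the second term is the best possible for each individual law.

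\section{Calibrating European options}\label{sec:cal}

In the application of \cite{BGG} the $y_i$ are call payoffs, the $C_i$ are quoted prices and $x$ describes a volatility curve. The optimizer drives $\mu$ towards $0$ if the quotes can be matched. At $\mu=0$ we have $a=0$, $v=0$ and $\sigma^2=\Var b$, so $V_*=\sigma^2\Cost(F)$. Table \ref{tab} compares the methods at such a point. Its entries follow from the propositions above and are not measured timings.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|}
\hline
Method & Limit of cost times variance\\
\hline\hline
Algorithm 2 of \cite{BGG} & $(\sigma^2+\kappa)(\Cost(F)+\Cost(R))$\\
Algorithm 3 of \cite{BGG} & $2\sigma^2(\Cost(F)+\Cost(R))$\\
U-statistic in two passes & $\sigma^2(2\Cost(F)+\Cost(R))$\\
Algorithm \ref{a4} & $\sigma^2(\Cost(F)+\Cost(R))$\\
Algorithm \ref{a5} with $f=0$ and constant $p$ & $\sigma^2(\Cost(F)+p\Cost(R))$\\
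\hline
Lower bound $V_*$ & $\sigma^2\Cost(F)$\\
\hline
\end{tabular}
\caption{Asymptotic efficiency at an exact fit.}\label{tab}
\end{table}

When $\sigma>0$, Algorithm \ref{a4} thus needs asymptotically half the work of Algorithm 3 for the same accuracy. For small $p$ the gain of Algorithm \ref{a5} approaches the factor $2(1+\Cost(R)/\Cost(F))$, and no unbiased procedure gains more.

\appendix
\section{Proofs of the Propositions}\label{app}

\subsection{Proof of Proposition \ref{p1}}\label{pf1}

We use Hoeffding's decomposition \cite{Hoe} in the following form.

\begin{lemma}\label{l1}
Let $T=\sum_{j\ne l}\omega_{jl}\ip{Y_l}{D_j}$, with real weights of total sum $1$. Put $\alpha_j=\sum_l\omega_{jl}$ and $\beta_l=\sum_j\omega_{jl}$. Then $ET=g$ and
\[
\Var T=\sum_j\Var(\alpha_ja+\beta_jb)+\sum_{j\ne l}\bigl(\kappa\,\omega_{jl}^2+\rho\,\omega_{jl}\omega_{lj}\bigr).
\]
\end{lemma}

\begin{proof}
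Since $\ip{Y_l}{D_j}=g+a_j+b_l+\xi_{jl}$, we have
\begin{equation}\label{hoef}
T-g=\sum_j(\alpha_ja_j+\beta_jb_j)+\sum_{j\ne l}\omega_{jl}\xi_{jl}.
\end{equation}
For $j\ne l$ the variable $\xi_{jl}$ is square integrable by independence. Integrating out either $w_j$ or $w_l$ makes it vanish. It is therefore orthogonal to every square integrable function of one path, and to $\xi_{j'l'}$ unless $\{j',l'\}=\{j,l\}$.
\end{proof}

For $U$ all weights equal $1/(Nn)$ and $\alpha_j=\beta_j=1/N$, which gives its variance.

For $\Est_2$ we have $\alpha_1=\beta_N=0$, and all other $\alpha_j,\beta_j$ equal $1/n$. The first sum in Lemma \ref{l1} is then
\begin{equation}\label{lin}
\frac{(n-1)\sigma^2+\Var a+\Var b}{n^2}=\frac{\sigma^2}{n}-\frac{2\Cov(a,b)}{n^2},
\end{equation}
and the second is $\kappa/n$.

For $\Est_3$ we have $\omega_{t+1,l}=1/(nt)$ for $l\le t$, so the second sum is $\kappa H_n/n^2$. The $\alpha_j$ are as for $\Est_2$, while $n\beta_l=\sum_{t=l}^n1/t$. Hence
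\[
\sum_j\alpha_j^2=\frac1n,\qquad
\sum_j\alpha_j\beta_j=\frac{1-\beta_1}{n}=\frac{n-H_n}{n^2},\qquad
\sum_j\beta_j^2=\frac1{n^2}\sum_{s,t\le n}\frac1{\max(s,t)}=\frac{2n-H_n}{n^2}.
\]
Substituting these values gives the stated formula. \qed

\subsection{Proof of Proposition \ref{p2}}\label{pf2}

Write the solution of \eqref{rec} as $\lambda_t=\sum_{l\le t}W_{tl}Y_l$, where $W$ is a lower triangular $n\times n$ matrix.

\begin{lemma}\label{l2}
Every row and every column of $W$ has sum $1$. Moreover,
\[
W_{tt}=\frac{n}{t(n-t+1)},\qquad\sum_{t,l}W_{tl}^2=\frac{2nH_n}{n+1}.
\]
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Put $\bar e_s=(e_1+\dots+e_s)/s$, $\bar e_0=0$ and $\delta_s=\bar e_s-\bar e_{s-1}$. Row $t$ of $W$ is
\[
W_t=\sum_{s\le t}\frac{n}{n-s+1}\,\delta_s
=\bar e_n+\sum_{s=2}^n\Bigl(\frac{n\,\mathbf 1_{s\le t}}{n-s+1}-1\Bigr)\delta_s .
\]
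The first expression gives $W_{tt}$ and $\sum_tW_t=n\bar e_n$, which is the claim about columns. The second gives the row sums, because the entries of $\delta_s$ add up to $0$ for $s\ge2$.

Since $\ip{\bar e_s}{\bar e_t}=1/\max(s,t)$ for $s,t\ge1$, the vectors $\bar e_n,\delta_2,\dots,\delta_n$ are orthogonal, with $|\bar e_n|^2=1/n$ and $|\delta_s|^2=1/(s(s-1))$. The squares of the coefficients of $\delta_s$ in the second expression, summed over $t$, give
\[
\frac{n^2}{n-s+1}-n=\frac{n(s-1)}{n-s+1}.
\]
Therefore
\[
\sum_t|W_t|^2=\sum_{s=1}^n\frac{n}{s(n-s+1)}=\frac{n}{n+1}\sum_{s=1}^n\Bigl(\frac1s+\frac1{n-s+1}\Bigr)=\frac{2nH_n}{n+1}.\qedhere
\]
\end{proof}

Apply Lemma \ref{l1} with $\omega_{t+1,l}=W_{tl}/n$. By Lemma \ref{l2} the $\alpha_j$ and $\beta_j$ are those of $\Est_2$, so the first sum is \eqref{lin}. All products $\omega_{jl}\omega_{lj}$ vanish, so the second sum is $2\kappa H_n/(Nn)$. \qed

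\subsection{Proof of Proposition \ref{p3}}\label{pf3}

For both estimators the last sum in \eqref{hoef} has variance $O(\log N/N^2)$. The coefficients of the first sum satisfy
\[
\max_j(|\alpha_j|+|\beta_j|)=O(\log N/N),\qquad\sum_j(\alpha_j^2+\beta_j^2)=O(1/N).
\]
The pairs $(a_j,b_j)$ are independent, identically distributed and square integrable, so Lindeberg's condition holds after multiplication by $\sqrt N$. The limiting variances are given by Propositions \ref{p1} and \ref{p2}. This proves the convergence in law, and (a) follows by the continuous mapping theorem.

The nonnegative variables $N(T_1-g)^2$ converge in law, and their means converge to the mean of the limit. They are therefore uniformly integrable. The weak law of large numbers for triangular arrays shows that $K^{-1}\sum_iN(T_i-g)^2$ tends to the limiting variance. Since $NE(\bar T-g)^2=O(1/K)$, part (b) follows. \qed

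\subsection{Proof of Proposition \ref{p4}}\label{pf4}

Given all the paths, $\Est_5$ has mean $\Est_4$ and variance
\[
\frac1{n^2}\sum_{t=1}^n\zeta_{t+1}\bigl(\ip{\lambda_t}{D_{t+1}}-f(Y_{t+1})\bigr)^2 .
\]
The vector $\lambda_t$ is independent of $w_{t+1}$ and has mean $\mu$ and covariance $|W_t|^2\Sigma_Y$. So the $t$-th summand has expectation $E[\zeta(X-f(Y))^2]+|W_t|^2E[\zeta D^\top\Sigma_YD]$. Lemma \ref{l2} and the law of total variance finish the proof. \qed

\subsection{Proof of Proposition \ref{p5}}\label{pf5}

Let $W$ be the matrix of Lemma \ref{l2} of size $K$. The multiplier of path $j$ in batch $t$ is $\sum_{s<t}W_{ts}Y^{(s)}$ plus $W_{tt}$ times the mean of the other $c-1$ vectors $Y_l$ of its batch. Thus $\omega_{jl}=W_{ts}/(Nc)$ if $l$ lies in an earlier batch $s$, and $\omega_{jl}=W_{tt}/(N(c-1))$ if $l\ne j$ lies in batch $t$.

By Lemma \ref{l2}, $\alpha_j=\beta_j=1/N$ for all $j$. Lemma \ref{l1} gives unbiasedness and
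\[
\Var\Est_6=\frac{\sigma^2}{N}+\frac1{N^2}\left(\frac{2\kappa KH_K}{K+1}+\frac{\kappa+c\rho}{c-1}\sum_{t=1}^KW_{tt}^2\right).
\]
Now $H_K\le1+\log K$ and $(\kappa+c\rho)/(c-1)\le3\kappa$. Also $W_{tt}\le1/t+1/(K-t+1)$, so $\sum_tW_{tt}^2\le2\pi^2/3$. The claim follows because $2+2\pi^2<22$. \qed

\subsection{Proof of Proposition \ref{p6}}\label{pf6}

Put $\gamma=\Cost(R)/\Cost(F)$, $\psi=a+b$ and $f_*(Y)=E(X\mid Y)$. Since $b$ is a function of $Y$, we have $\psi-E(\psi\mid Y)=X-f_*(Y)$.

\begin{proof}[Proof of (a)]
We may assume $\Var T<\infty$. Enlarge the history by revealing the whole Jacobian of a path at the first call of $R$ on it, and call such a path \emph{reversed}. Let $\nu$ be the expected number of distinct paths drawn. It is positive, since otherwise $T$ would depend on the seed alone.

By Wald's identity the expected number of drawn paths with $Y_j\in S$ is $\nu\Pr(Y\in S)$ for each Borel set $S$. Hence the expected number of reversed paths with $Y_j\in S$ equals $\nu E[p(Y)\mathbf 1_S(Y)]$ for some function $0\le p\le1$. Fix $\delta\in(0,1)$ and put $p_\delta=\max(p,\delta)$. Then
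\begin{equation}\label{costlow}
E\Cost(T)\ge\nu\bigl(\Cost(F)+\Cost(R)Ep\bigr)\ge\frac{\nu\bigl(\Cost(F)+\Cost(R)Ep_\delta\bigr)}{1+\gamma\delta}.
\end{equation}

Let $\varphi_0$ be a bounded function of $Y$ with mean $0$. Let $\varphi_1$ be a bounded function of $Y$ and the Jacobian with $E(\varphi_1\mid Y)=0$. For small $|\eta|$, multiply the law of a path by $(1+\eta\varphi_0)(1+\eta\varphi_1)$. The derivative of $g$ at $\eta=0$ is $E[\psi(\varphi_0+\varphi_1)]$.

The likelihood ratio of the history has a factor $1+\eta\varphi_0$ for each drawn path and a factor $1+\eta\varphi_1$ for each reversed path. It is a polynomial in $\eta$ of bounded degree with bounded coefficients. Its derivative at $0$ is
\[
\Phi=\sum_{j\text{ drawn}}\varphi_0(w_j)+\sum_{j\text{ reversed}}\varphi_1(w_j).
\]
In the order in which they are revealed, these terms are martingale differences. So $E\Phi=0$ and $E\Phi^2=\nu(E\varphi_0^2+E[p\varphi_1^2])$. Differentiating the identity $ET=g$ gives $E[(T-g)\Phi]=E[\psi(\varphi_0+\varphi_1)]$. Expanding $E(T-g-\Phi/\nu)^2\ge0$ and using $p\le p_\delta$, we obtain
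\[
\nu\Var T\ge2E[\psi(\varphi_0+\varphi_1)]-E\varphi_0^2-E[p_\delta\varphi_1^2].
\]
By truncating and recentring, this extends to square integrable $\varphi_0$ and $\varphi_1$. The choice $\varphi_0=E(\psi\mid Y)$, $\varphi_1=(X-f_*)/p_\delta$ gives
\[
\nu\Var T\ge\sigma^2-Ev+E[v/p_\delta]\ge\sigma^2 .
\]
This proves the second claim. For the first, multiply the left inequality by \eqref{costlow} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix a rational $\delta\in(0,1)$ with $\gamma\delta\le\varepsilon$. List all pairs $(p_i,f_i)$ of step functions with rational values, built from finitely many rational boxes, such that $\delta\le p_i\le1$. Allowing repetitions, arrange that $(p_1,f_1)=(1,0)$ and $|f_i|\le i$. Put $\zeta_i=1/p_i-1$ and
\[
\mathsf c_i=\Cost(F)+\Cost(R)Ep_i,\qquad\mathsf v_i=\sigma^2+E[\zeta_i(X-f_i)^2].
\]
In the definition of $V_*$, replacing $p$ by $\max(p,\delta)$ increases the product by a factor of at most $1+\varepsilon$. Rational step functions are dense in $L^2$ of any law on $\mathbb R^m$, and $Ef_*^2\le EX^2$. So for each $\eta>0$ there is an index $i_0$, depending on the law, with
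\[
Ef_{i_0}^2<EX^2+1,\qquad\mathsf c_{i_0}\mathsf v_{i_0}\le(1+\varepsilon)V_*+\eta .
\]

For large $\cB$ let $n_0=\lceil\sqrt\cB\rceil$ and $k_0=\lceil\log n_0\rceil$. The pilot run has three independent parts, each of cost $O(n_0)$. The first computes the mean $\hat\mu$ of $n_0$ values of $Y$. The second computes $Y$ and $\hat X=\ip{\hat\mu}{D}$ on $n_0$ paths; we write $\hat E$ for the average over them. The third computes $\hat\sigma^2$ as in Proposition \ref{p3}, from $\lceil\sqrt{n_0}\rceil$ runs of $\lceil\sqrt{n_0}\rceil$ paths.

Define $\hat{\mathsf c}_i$ and $\hat{\mathsf v}_i$ by substituting $\hat E,\hat X,\hat\sigma^2$ for $E,X,\sigma^2$. Let $i_*$ minimize $\hat{\mathsf c}_i\hat{\mathsf v}_i$ among the $i\le k_0$ with $\hat Ef_i^2\le\hat E\hat X^2+1$. The index $1$ always qualifies. Let $T_\cB$ be the output of Algorithm \ref{a5} on fresh paths, with $(p_{i_*},f_{i_*})$ and $n=\lceil\cB/\hat{\mathsf c}_{i_*}\rceil$.

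We claim that
\begin{equation}\label{unif}
\max_{i\le k_0}\bigl(|\hat{\mathsf c}_i-\mathsf c_i|+|\hat{\mathsf v}_i-\mathsf v_i|\bigr)\to0\quad\text{in probability}.
\end{equation}
The estimate $\hat\sigma^2$ is consistent. Replacing $\hat X$ by $X$ changes every $\hat{\mathsf v}_i$ by $O_P(k_0/\sqrt{n_0})$, uniformly in $i\le k_0$. For fixed $L$, the functions $p_i$, $\zeta_if_i^2$, $\zeta_if_iX$ and $\zeta_iX^2\mathbf 1_{|X|\le L}$ have variances $O(k_0^4)$. The largest error of their averages thus has second moment $O(k_0^5/n_0)$, which tends to $0$. The remaining term is at most $\delta^{-1}X^2\mathbf 1_{|X|>L}$ for all $i$, and its mean is small for large $L$. This proves \eqref{unif}.

Given the pilot, $T_\cB$ is unbiased and its expected cost is $\cB\,\mathsf c_{i_*}/\hat{\mathsf c}_{i_*}+O(n_0)$. By \eqref{unif} and bounded convergence, $E\Cost(T_\cB)\sim\cB$. Propositions \ref{p2} and \ref{p4} give
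\[
\cB\Var T_\cB\le E[\hat{\mathsf c}_{i_*}\mathsf v_{i_*}]+O(\log\cB/\cB).
\]
The index $i_0$ qualifies with probability tending to $1$, so \eqref{unif} yields $\hat{\mathsf c}_{i_*}\mathsf v_{i_*}\le\mathsf c_{i_0}\mathsf v_{i_0}+o_P(1)$. To pass to expectations, note that $\hat{\mathsf c}_{i_*}$ is bounded and that
\[
\mathsf v_{i_*}\le\sigma^2+\frac2\delta\Bigl(EX^2+|\hat\mu|^2\hat E|D|^2+1+\max_{i\le k_0}|\hat Ef_i^2-Ef_i^2|\Bigr).
\]
The factors $|\hat\mu|^2$ and $\hat E|D|^2$ are independent and converge in $L^1$, and the maximum has second moment at most $k_0^5/n_0$. So the right side is uniformly integrable. Hence $\limsup\cB\Var T_\cB\le(1+\varepsilon)V_*+\eta$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{p7}}\label{pf7}

We work in the model \eqref{gauss} and average over a prior. The coordinates of $(\theta,d)$ are taken independent. Each has either a Gaussian density or a translated and rescaled version of the density proportional to $\cos^4u$ on $(-\pi/2,\pi/2)$.

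Let $q_\theta$ and $q_d$ be the two prior densities. The matrix $J(d)=-\nabla^2\log q_d(d)$ is integrable and bounded below by a positive multiple of $I$. Put $\cJ_d=EJ(d)$, and define $\cJ_\theta$ in the same way. From now on $E$ includes the prior. Let $\cE$ be the prior mean of $\Exc(T)$, which we may assume finite, and let
\[
\Gamma=\kappa+E[d^\top A\cJ_\theta A^\top d]+E[\mu^\top\cJ_d\,\mu].
\]
The constant $\Gamma$ does not depend on $N$, $c$ or $T$.

\medskip\noindent\emph{Normalizing the procedure.}
When $R$ is called on path $j$, take the component of the multiplier orthogonal to all multipliers used earlier on that path. Let $u$ be this component scaled to unit length, or $0$ if it vanishes. The new information is $\ip{u}{D_j}$. Orthogonal components of $D_j$ are independent, so by induction its law given the parameters and the past is $\cN(\ip ud,|u|^2)$.

When $F$ is called on a new path we reveal its $Z$. When it is called on an old path we reveal an additional independent copy of $Z$. We append operations so that exactly $N$ tapes are opened and closed, and add idle steps to make $3N$ steps in all. None of this changes $T$.

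The $s$-th call of $F$ now reveals a vector $Z_s$. Given the parameters, $Z_1,\dots,Z_N$ are independent $\cN(\theta,I)$. In particular $(\theta,Z_1,\dots,Z_N)$ is independent of $d$.

Let $\cF_\tau$ be the history after $\tau$ steps, including the seed. The likelihood factorizes, so $\theta$ and $d$ are independent given $\cF_\tau$. Their posterior densities are proportional to
\begin{equation}\label{post}
q_\theta(\theta)\exp\Bigl(-\frac12\sum|Z_s-\theta|^2\Bigr)\qquad\text{and}\qquad
q_d(d)\exp\Bigl(-\frac12\sum\bigl(\ip{u}{D_j}-\ip ud\bigr)^2\Bigr),
\end{equation}
where the sums run over the calls made so far. Put $\hat\mu_s=E(\mu\mid Z_1,\dots,Z_s)$ and $\Delta_s=\hat\mu_s-\hat\mu_{s-1}$.

Let $t_\tau$ be the number of tapes closed by time $\tau$, and let $M_\tau=\sum uu^\top$ over the calls of $R$ on these closed tapes. The vectors $u$ of one tape are orthogonal, so $M_\tau\preceq t_\tau I$. The final value $M=M_{3N}$ satisfies $\tr M\le N$. Define
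\[
J_\tau=E(J(d)\mid\cF_\tau),\qquad B_\tau=M_\tau+(N-t_\tau)I+J_\tau .
\]
One may think of $B_\tau$ as the information about $d$ that would be reached if every tape not yet closed revealed all of $D$. A subscript $(s)$ denotes the value just before the $s$-th call of $F$. The limit on tapes is used only through
\begin{equation}\label{tapes}
s-c\le t_{(s)}\le s .
\end{equation}

\begin{lemma}\label{l3}
The matrices $L_s=N^2B_{(s)}^{-1}-NI+J_{(s)}$ are positive semidefinite, and
\begin{align}
\cE+\Gamma&\ge E\bigl[\hat\mu_N^\top(NI-M)\hat\mu_N\bigr],\label{first}\\
\cE+\Gamma&\ge\sum_{s=1}^NE\bigl[\Delta_s^\top L_s\Delta_s\bigr].\label{second}
\end{align}
\end{lemma}

\begin{proof}
Every positive definite matrix $B$ satisfies
\begin{equation}\label{tangent}
N^2B^{-1}\succeq2NI-B .
\end{equation}
Hence $L_s\succeq t_{(s)}I-M_{(s)}\succeq0$.

Let $\phi$ be either density in \eqref{post}, let $z$ have density $\phi$, and put $S=\nabla\log\phi(z)$. Integration by parts, which has no boundary terms for our priors, gives $E[(z-Ez)S^\top]=-I$ and $E[SS^\top]=-E\nabla^2\log\phi(z)$. By Cauchy--Schwarz, $\Cov z\succeq(-E\nabla^2\log\phi(z))^{-1}$. Write $\cF=\cF_{3N}$. Using also \eqref{tangent} for $\theta$, we get
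\[
\Cov(d\mid\cF)\succeq B_{3N}^{-1},\qquad N^2E\Cov(\theta\mid\cF)\succeq NI-\cJ_\theta .
\]
Posterior independence gives
\[
E(T-g)^2\ge E\Var(g\mid\cF)=E\bigl[d^\top A\Cov(\theta\mid\cF)A^\top d\bigr]+E\bigl[\hat\mu_N^\top\Cov(d\mid\cF)\hat\mu_N\bigr].
\]
Here $\Cov(\theta\mid\cF)$ is a function of the $Z_s$ and so is independent of $d$.

Put $Q=E[\hat\mu_N^\top(NI-\cJ_d)\hat\mu_N]$. The posterior mean is at least as accurate as the sample mean, so $E|\hat\mu_N|^2=E|\mu|^2-E|\mu-\hat\mu_N|^2\ge E|\mu|^2-\kappa/N$. With Jensen's inequality this gives $Q\ge NE|\mu|^2-\kappa-E[\mu^\top\cJ_d\mu]$. Since $\sigma^2=|\mu|^2+|A^\top d|^2$, these bounds combine to
\begin{equation}\label{base}
\cE+\Gamma\ge N^2E\bigl[\hat\mu_N^\top B_{3N}^{-1}\hat\mu_N\bigr]-Q .
\end{equation}
The vector $\hat\mu_N$ is $\cF$-measurable and independent of $d$, so $E[\hat\mu_N^\top J_{3N}\hat\mu_N]=E[\hat\mu_N^\top\cJ_d\hat\mu_N]$. Applying \eqref{tangent} to $B_{3N}=M+J_{3N}$ in \eqref{base} proves \eqref{first}.

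For \eqref{second} we follow $\Psi_\tau=E(\mu\mid\cF_\tau)^\top B_\tau^{-1}E(\mu\mid\cF_\tau)$ step by step. It is integrable because $J(d)$ is bounded below. The kind of step $\tau+1$ is determined by $\cF_\tau$, and idle steps change nothing.
\begin{itemize}
\item Closing a tape leaves the posterior unchanged and adds $\sum uu^\top-I\preceq0$ to $B_\tau$. So $\Psi$ does not decrease.
\item A call of $R$ changes only $J_\tau$, by a martingale increment. The map $B\mapsto z^\top B^{-1}z$ is convex, so $\Psi$ does not decrease in conditional mean.
\item The $s$-th call of $F$ leaves $B_\tau$ unchanged and moves the posterior mean of $\mu$ by the martingale increment $\Delta_s$. So $\Psi$ grows in conditional mean by that of $\Delta_s^\top B_{(s)}^{-1}\Delta_s$.
\end{itemize}
Summing over the steps and applying \eqref{tangent} to $B_0=NI+\cJ_d$, we find
\[
N^2E\Psi_{3N}\ge\hat\mu_0^\top(NI-\cJ_d)\hat\mu_0+\sum_{s=1}^NE\bigl[\Delta_s^\top(NI-J_{(s)}+L_s)\Delta_s\bigr].
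\]
The matrix $J_{(s)}$ is also the posterior mean of $J(d)$ just after the $s$-th call of $F$, when $\Delta_s$ is known. Hence
\[
E[\Delta_s^\top J_{(s)}\Delta_s]=E[\Delta_s^\top J(d)\Delta_s]=E[\Delta_s^\top\cJ_d\Delta_s].
\]
By orthogonality of martingale increments, the terms not involving $L_s$ add up to $Q$. Now \eqref{base} gives \eqref{second}.
\end{proof}

Inequality \eqref{first} forces a good procedure to point almost all its multipliers along $\mu$. Then $B_{(s)}$ is small in the other directions, and \eqref{second} produces the logarithm.

\begin{proof}[Proof of (a)]
By adding zero coordinates we may assume $m=2$. Let $S$ be the supremum in question, and suppose it is finite. Take $\mu_0=\beta e_1$, $r=1$ and $A=e_2$, so that $\kappa=1$. Let $\theta$ and $d_2$ have prior $\cN(0,1/\nu)$, and let $d_1$ have prior $\cN(0,\beta^3)$. Then $J(d)=\operatorname{diag}(\beta^{-3},\nu)$, $\Gamma=3+1/\beta$ and $\cE\le S$.

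We have $0\preceq NI-M\preceq NI$ and $E|\hat\mu_N-\beta e_1|^2\le1/\nu$. So $\tr M\le N$ and \eqref{first} give
\[
\beta^2EM_{22}\le\beta^2E(N-M_{11})\le2(S+\Gamma)+2N/\nu .
\]
Thus $M_{22}\to0$ in probability as $\beta\to\infty$.

The vector $\Delta_s$ is a multiple of $e_2$. Its law does not depend on $\beta$, and $E|\Delta_s|^2=1/((s+\nu)(s-1+\nu))$. For $s>c$, the inequality $(B^{-1})_{22}\ge1/B_{22}$ and \eqref{tapes} give
\[
(L_s)_{22}\ge\frac{N^2}{N-s+c+\nu+M_{22}}-N,
\]
and the right side is bounded uniformly in $\beta$. Insert this in \eqref{second} and drop the terms with $s\le c$. Letting $\beta\to\infty$ and then $\nu\to0$, we obtain
\[
S+3\ge\sum_{s=c+1}^N\frac{N(s-c)}{s^2(N+c-s)}
=\frac{N^2}{(N+c)^2}\sum_{s=c+1}^N\Bigl(\frac1s+\frac1{N+c-s}\Bigr)-\frac{Nc}{N+c}\sum_{s=c+1}^N\frac1{s^2}.
\]
Put $K=N/c\ge1$. The first sum on the right equals $\sum_{s=c+1}^N(\frac1s+\frac1{s-1})$, which is at least $2\log K$ by convexity of $1/s$. The subtracted term is at most $1$. Since $(1+1/K)^{-2}\ge1-2/K$ and $4K^{-1}\log K<2$, we get $S\ge2\log K-6$.
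\end{proof}

\begin{proof}[Proof of (b)]
Write $\Pi_z$ for the orthogonal projection onto $z^\perp$, so that $\kappa_\perp=\tr(A^\top\Pi_{\mu_0}A)$. Fix $\delta\in(0,1)$. Take a prior of the $\cos^4$ type on a box in $\mathcal U$ centred at $(0,d_0)$. Make the box so small that $|\mu|\ge|\mu_0|/2$ and $\|\Pi_\mu-\Pi_{\mu_0}\|\le\delta$ on it. The box is convex, so $\hat\mu_N$ obeys the same two bounds.

Consider any sequence of procedures with $\ell=\log(N/c)\to\infty$. It suffices to show that $\liminf\cE/\ell\ge2(\kappa_\perp-3\delta\kappa)$, and we may assume $\cE\le(2\kappa+1)\ell$.

\emph{Step 1: a likely event.} Put $e=\hat\mu_N/|\hat\mu_N|$ and $\chi=N-e^\top Me$. Since $\tr M\le N$, we have $\chi\ge\tr(\Pi_eM\Pi_e)\ge0$. By \eqref{first}, $E\chi=O(\ell)$. Also $\tr J_\tau$ is a nonnegative martingale of mean $\tr\cJ_d$. By the inequalities of Markov and Doob, the event
\[
\Omega=\Bigl\{\frac{2\chi}{\delta}+\max_\tau\tr J_\tau\le\ell^2\Bigr\}
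\]
has probability tending to $1$.

\emph{Step 2: the matrices $L_s$.} The Cauchy--Schwarz inequality for the form $M_{(s)}$ gives
\[
M_{(s)}\preceq(1+\delta)(e^\top M_{(s)}e)\,ee^\top+(1+1/\delta)\,\Pi_eM_{(s)}\Pi_e
\preceq(1+\delta)t_{(s)}\,ee^\top+\frac{2\chi}{\delta}\,\Pi_e .
\]
On $\Omega$, therefore, \eqref{tapes} yields $B_{(s)}\preceq(N+\delta s+\ell^2)ee^\top+(N-s+c+\ell^2)\Pi_e$. Inverting, we get
\[
L_s\succeq\frac{N(s-c-\ell^2)}{N-s+c+\ell^2}\,\Pi_e-(\delta s+\ell^2)\,ee^\top .
\]
From now on let $c\ell^3\le s\le N-c\ell^3$. Then $c+\ell^2\le(2/\ell)\min(s,N-s)$ for $\ell\ge1$. Since $s\le Ns/(N-s)$ and $\Pi_e\succeq\Pi_{\mu_0}-\delta I$, for all large $\ell$ we have
\begin{equation}\label{Ls}
L_s\succeq\frac{Ns}{N-s}\,(\Pi_{\mu_0}-3\delta I)\qquad\text{on }\Omega .
\end{equation}

\emph{Step 3: the increments $\Delta_s$.} Let $\hat\theta_s$ and $\eta_s$ be the conditional means of $\theta$ and $\nabla\log q_\theta(\theta)$ given $Z_1,\dots,Z_s$. The gradient of the first density in \eqref{post} integrates to $0$, so $s\hat\theta_s=\sum_{i\le s}Z_i+\eta_s$. Consequently
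\[
s\Delta_s=A(Z_s-\theta)+A(\theta-\hat\theta_{s-1})+A(\eta_s-\eta_{s-1}).
\]
We have $E|\theta-\hat\theta_{s-1}|^2\le r/(s-1)$, and $\eta_s$ is a martingale bounded in $L^2$. So the last two terms tend to $0$ in $L^2$ as $s\to\infty$, at a rate that depends only on $A$ and the prior. The first term has the fixed law $\cN(0,AA^\top)$. Since $\Pr(\Omega)\to1$, it follows that
\[
E\bigl[\mathbf 1_\Omega\,s^2\Delta_s^\top(\Pi_{\mu_0}-3\delta I)\Delta_s\bigr]=\kappa_\perp-3\delta\kappa+o(1),
\]
uniformly over our range of $s$.

\emph{Step 4: summation.} In \eqref{second} use \eqref{Ls} where it applies and $L_s\succeq0$ elsewhere. This gives
\[
\cE+\Gamma\ge(\kappa_\perp-3\delta\kappa+o(1))\sum_{c\ell^3\le s\le N-c\ell^3}\Bigl(\frac1s+\frac1{N-s}\Bigr).
\]
The sum equals $2\ell+O(\log\ell)$. Divide by $\ell$, let $\ell\to\infty$, and then let $\delta\to0$.
\end{proof}

\end{document}
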